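# Covering Private Diffusion Costs When Selling Multiple Items via Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller of $K$ identical items who reaches unit-demand buyers through invitations in an unknown network. Each invitation has a private cost, which is sunk before the invitee bids. We first show that truthful, individually rational mechanisms with bounded losses cannot pay for results: a buyer's expected utility cannot depend on anyone who is reachable only through one of her ties. We then give a randomised mechanism that is truthful in expectation, covers every cost and never runs a deficit, on every network. With $a$ of the seller's neighbours as seeds, it always earns a $1-a/K$ fraction of the VCG revenue without advertising. If valuations are i.i.d. in $[0,1]$ and some reward $\beta$ per invitation supports sufficiently redundant invitation chains, it earns nearly as much as a seller who can buy her audience at $\beta$ per buyer and post the best price. It knows neither $\beta$ nor the distribution. For a fixed degree bound of at least two, we show that the redundancy must grow if the loss per item is to vanish.

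## 1 Introduction

A seller who advertises on a platform pays for clicks whether or not they bring sales. Diffusion auctions offer an alternative, in which the buyers invite each other and are rewarded only when an invitation proves useful. Li et al. [1] introduced the idea for one item with the information diffusion mechanism (IDM). Zhao et al. [2] took it to multiple items, with the aim that the seller should never earn less than she would among her own neighbours. Both papers assume that invitations are free, and Zhao et al. left open how to cover diffusion costs in general networks.

In this paper, we address that problem when each buyer has a private cost for each neighbour. The seller must now commit money before she sees who is behind an invitation. She does not know what reward will keep the information spreading, and the buyers who could tell her prefer a high one.

We first show what has to be given up. A buyer's utility cannot depend on the buyers behind one of her ties, even if her true costs are zero (Theorem 1). This excludes rewards of the IDM kind, and it excludes any constant welfare guarantee for worst-case valuations, even with subsidies (Corollary 2). Moreover, a seller with more than $K$ neighbours who insists on her full VCG revenue can essentially never buy an invitation (Proposition 3).

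Our main result is that slightly weaker goals can be met together. We propose the standby diffusion mechanism (SDM), which pays for invitations out of earlier sales. On every network it is truthful in expectation, covers all costs, and keeps the VCG revenue on all but $a$ items, where $a$ is the number of seeds (Theorems 4 and 5).

For i.i.d. valuations and arbitrary costs, SDM also competes with every *redundant* reward $\beta$. This is a reward at which many more than $K$ buyers can be reached without relying heavily on one seed or one tie. SDM earns what the best posted price would earn if buyers cost $\beta+O(\varepsilon)$ each, less $a$. The required redundancy is $8\Delta/\varepsilon^3$, where the chains may use each buyer's $\Delta$ cheapest ties (Theorem 6). It does not depend on the size or depth of the network.

With i.i.d. costs of full support and bounded degrees, redundancy follows once the reward makes the information spread widely (Corollary 9). On regular trees with random costs and binary valuations, SDM approaches the revenue of the optimal mechanism (Theorem 10). No mechanism achieves a vanishing loss with bounded redundancy (Theorem 11).

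Takanashi et al. [3] showed that the mechanism of [2] is not truthful. Later multi-unit mechanisms [4, 5, 6] keep invitations free. The closest work with costs is by Li et al. [7, 8, 9], where costs are incurred along the final trading paths, after the bids have been seen. The costs in [7, 8] are public, and [7] notes that private ones would lead to the Myerson–Satterthwaite impossibility. Our Theorem 1 assumes neither efficiency nor budget balance.

Costly search for bidders has been studied with a known list of bidders and known priors [10]. Referral rewards and word of mouth have been studied in Bayesian or random network models [11, 12, 13]. In our main theorem, the network and the costs are unknown and adversarial.

We borrow several ideas. Theorem 1 is in the spirit of the characterisations of truthful bandit auctions, where payments cannot use unobserved data [14, 15]. Pricing from a sample of bids is due to Goldberg et al. [16]. Raising a threshold only when exploration is stuck is the rule of invasion percolation [17]. Corollary 9 uses the sprinkling argument of Aizenman et al. [18], and two of our revenue bounds use Myerson's virtual values [19].

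Section 2 sets out the model, and Section 3 proves the impossibility results. Section 4 defines SDM and Section 5 analyses it. Section 6 compares it with all other mechanisms, and Section 7 concludes.

## 2 The Model

A seller $s$ has $K$ identical items, and $N$ is a finite set of buyers who each want one item. The seller can inform her neighbours $r_s\subseteq N$ for free. The private *type* of buyer $i$ consists of a valuation $v_i\in[0,1]$, a set of neighbours $r_i\subseteq N\setminus\{i\}$, and a cost $c_e\ge 0$ for each *tie* $e=(i,j)$ with $j\in r_i$. She may report any valuation, any subset of $r_i$ and any costs. A *profile* lists the report that each buyer makes if she is informed. Equal bids and equal costs are ranked by a fixed order on $N$.

**Definition 1.** A *mechanism* is a possibly randomised procedure that first reads the reports of $r_s$. It may repeatedly *use* a reported tie $(i,j)$ of an informed buyer $i$, each tie at most once. Then $i$ invites $j$ and bears the cost, and the mechanism may read the report of $j$. Finally, it allocates at most $K$ items to informed buyers and sets their payments.

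Let $\pi_i\in\{0,1\}$ be the allocation of $i$, let $x_i$ be her net payment, and let $y_e$ indicate that $e$ was used. All rules are assumed measurable. The utility of $i$ and the seller's revenue are
$$u_i=v_i\pi_i-\sum_{j\in r_i}c_{(i,j)}y_{(i,j)}-x_i,\qquad R=\sum_i x_i .$$
Thus $R$ is net of all rewards.

**Definition 2.** A mechanism is *incentive compatible* (IC) if, whatever the others report, truthful reporting maximises each buyer's expected utility over the mechanism's coins. It is *individually rational* (IR) if a truthful buyer has $u_i\ge0$ in every outcome. It has *bounded loss* if $R\ge-L$ in every outcome, for some $L$ that does not depend on the reports.

We use two benchmarks. The first is the revenue $Kv_{K+1}$ of VCG without advertising. Here $v_{K+1}$ is the $(K+1)$-th highest bid in $r_s$, or $0$ if $|r_s|\le K$.

The second applies when valuations are i.i.d. Let $q(p)=\Pr[v_i\ge p]$. A seller who can buy new buyers at $\beta$ each and posts the price $p$ spends $\beta/q(p)$ per sale on average. Her best profit per item is
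$$\Pi(\beta)=\sup_{p:\,q(p)>0}\Big(p-\frac{\beta}{q(p)}\Big).$$

We call a reward per invitation a *bounty*. To say which bounties the network supports, fix a set of *seeds* $A\subseteq r_s$ and an integer $\Delta\ge1$. A tie is *preferred* if it is among the $\Delta$ cheapest ties of its owner. If no buyer has more than $\Delta$ neighbours, all ties are preferred.

**Definition 3.** A *$\beta$-chain* is a path that starts at a seed, contains no other member of $r_s$, and follows preferred ties of cost at most $\beta$. It may consist of the seed alone. For an integer $\rho\geq 1$, the bounty $\beta$ is *$\rho$-redundant* if there are $\rho K$ such chains with distinct last buyers, such that each seed and each tie lies on at most $K$ of them.

For example, $\beta$ is $\rho$-redundant if $\beta$-chains form $\rho$ disjoint trees of $K$ buyers each. The rest of the network may be arbitrary.

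## 3 The Information Diffusion Mechanism and Private Costs

IDM [1] passes the item along the buyers without whom the highest bidder cannot be reached, and it rewards them according to the bids they bring in. Suppose that the seller's only neighbour has valuation $0$ and invites two buyers who have no other neighbours. Under IDM, she earns the smaller of their bids. We show that no such dependence is possible when costs are private.

**Theorem 1.** *Consider an IC and IR mechanism with bounded loss. Fix a buyer $i$, her neighbour set and one of her ties $e$. Take two profiles of the other buyers that agree on everyone who can be reached from $s$ without $e$. Then, for all her valuations and costs, her expected utility from truthful reporting is the same under both profiles.*

*Moreover, with her other parameters fixed, her probability of receiving an item is the same for all but countably many $v_i$. Likewise, the probability that a given tie $f$ of hers is used is the same for all but countably many $c_f$.*

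*Proof.* Let $U$ and $\tilde U$ be her expected utilities under the two profiles. Fix all her parameters except $t=c_e$, and run the mechanism on both profiles with the same coins. The runs coincide until $e$ is used, so $e$ is used with the same probability $y(t)$ in both. By IC,
$$U(t')\ge U(t)-y(t)(t'-t)\quad\text{for all }t,t'\ge 0,$$
and the same holds for $\tilde U$. Both functions are therefore convex and Lipschitz in $t$, with derivative $-y(t)$ almost everywhere. Hence $U-\tilde U$ does not depend on $t$.

Treat all reports as true types. If $e$ is used, IR gives $R\le K-t$. So $e$ is never used when $t>K+L$. The runs then coincide entirely, and $U=\tilde U$. It follows that $U=\tilde U$ for every $t$.

By IC again, her probability of receiving an item is a subgradient of her expected utility in $v_i$. The negative of the probability that $f$ is used is a subgradient in $c_f$. A convex function of one variable has a unique subgradient outside a countable set, which proves the second part. ∎

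With free invitations, a subsidised VCG mechanism is efficient [1]. With private costs, subsidies no longer help.

**Corollary 2.** *Consider an IC and IR mechanism with bounded loss, on a path of $mK$ buyers whose true costs are zero. For every $\alpha>1/m$, there are valuations at which its expected welfare is less than $\alpha$ times the optimum.*

*Proof.* Split the path into $m$ consecutive blocks of $K$ buyers, starting from the seller, and take a small $\eta>0$. Draw the valuations in block $l$ independently and uniformly from $[(1-\eta)z_l,z_l]$, where $z_l=\eta^{m-l}$. Some block $l$ receives at most $K/m$ items in expectation. By Theorem 1, this remains true after all later valuations are set to $0$. The expected welfare is then at most $Kz_l(1/m+\eta)$, while the optimum is at least $(1-\eta)Kz_l$. ∎

The revenue guarantee sought in [2] must also be relaxed.

**Proposition 3.** *Let $|r_s|>K$, and suppose that an IC and IR mechanism has expected revenue at least $Kv_{K+1}$ on every profile. Fix the ties of the seller's neighbours, all with positive costs. Then, for almost all valuations of these neighbours, the mechanism almost surely uses no tie.*

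*Proof.* The decision to use a first tie depends only on the reports of $r_s$. We may therefore give all other buyers valuation $0$ and no ties. By IR, their payments are non-positive.

Draw the valuations in $r_s$ independently from $[\eta,1]$, with density proportional to $v^{-2}$. The virtual value is $v^2$, which is positive and increasing. By IC and IR, the expected utility of $i$ at valuation $v_i$ is at least the integral of her winning probability over $[\eta,v_i]$. Myerson's integration by parts gives
$$E[R]\le E\Big[\sum_{i\in r_s}v_i^2\pi_i\Big]-E\Big[\sum_e c_ey_e\Big]\le E[Kv_{K+1}]-E\Big[\sum_e c_ey_e\Big].$$
The second inequality holds because VCG maximises the virtual surplus, and its expected revenue equals its expected virtual surplus. Hence the expected cost is zero. Now let $\eta\to0$. ∎

## 4 The Standby Diffusion Mechanism

A natural approach is to start with a low bounty and raise it whenever the diffusion stops. If the seller returns to earlier buyers with the higher bounty, they may gain by holding out. If she does not return, she may have lost the only ties that lead onward.

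SDM makes a single set of offers to each buyer, but it overpays for a small random sample of ties. The buyers reached in this way wait on a *standby list* until the bounty has risen to the amount paid for them. Until then, their entries have no influence on which buyers are explored, so even an adversarial network cannot react to them.

The parameters are integers $b\ge2$ and $\Delta\ge1$, and a seed set $A\subseteq r_s$ of size $a$ with $b^3<a\le K$. They are chosen before any report is read. We write $\varepsilon=1/b$. In the description, valuations and costs are the reported ones.

> **Standby Diffusion Mechanism (SDM)**
>
> 1. Call the members of $r_s\setminus A$ *home buyers*. Let $w$ be their $(K-a+1)$-th highest bid, or $0$ if there is no such bid.
> 2. The first $b^3$ seeds form the *sample*. They receive nothing, pay nothing and invite nobody. Let $\hat q(p)$ be the fraction of sample bids that are at least $p$, minus $\varepsilon$. For a bounty $B$, define
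> $$g(B)=\max_{p:\,\hat q(p)>0}\Big(p-w-\frac{B+11\varepsilon}{\hat q(p)}\Big),$$
> and let $p(B)$ be the smallest maximiser.
> 3. Give each ordered pair $e$ of buyers an independent *mark* $\chi_e$. With probability $\varepsilon/\Delta$ it is uniform on $[0,1]$, and otherwise it is $0$.
> 4. If $g(0)>0$, run the campaign below.
> 5. If the campaign sold $\sigma$ items, offer $\min\{K-a,K-\sigma\}$ items to the home buyers by VCG.

The maximum in step 2 is attained at a sample bid, and $g$ is decreasing.

The campaign keeps a bounty $B$, a first-in-first-out queue, the standby list and a sales forecast $\Phi$. To *admit* a buyer $j$ means to append her to the queue and add $\hat q(p(B))$ to $\Phi$. At that moment she is also sold an item at price $p(B)$, provided that $v_j\ge p(B)$ and an item is left.

The *balance* $C$ is the sum of $(\text{price}-w)$ over the campaign's sales, minus the rewards paid. Let $C^{-j}$ be the balance obtained by replaying the same admissions and rewards with $j$ declining to buy.

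> **The Campaign of SDM**
>
> Set $B=\Phi=0$ and admit the seeds outside the sample. While $\Phi<K$, do the following.
>
> **If the queue is empty,** take a standby entry with the smallest key among the buyers not yet admitted. If there is none, or if $g(\text{key})\le0$, end the campaign. Otherwise, set $B$ to the key and admit that buyer.
>
> **Otherwise, play a round.**
>
> 1. *Test.* For each $j$ in the queue, let $h_j=\lceil(\text{position of }j)/b\rceil$. Permanently *disqualify* $j$ if $C^{-j}<b\Delta+2h_j$. She keeps her place in the queue.
> 2. *Offers.* Remove the first $b$ buyers from the queue, or all of them if there are fewer. They form the *batch*. Consider each member $i$ in order, whether disqualified or not. A buyer is *eligible* if she is outside $r_s$, has not been admitted, and has not been claimed by an earlier member. *Examine* the $\Delta$ cheapest ties of $i$ to eligible buyers, or all such ties if there are fewer. For each examined tie $e=(i,j)$:
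>    - if $c_e\le B$, then $i$ *claims* $j$;
>    - if $B<c_e\le\chi_e$, then $j$ is entered on the standby list with key $\chi_e$.
>
>    In either case, book the invitation with reward $\max\{B,\chi_e\}$.
> 3. *Execution.* Members who are not disqualified send their booked invitations and receive the rewards. If some member is disqualified, end the campaign. Otherwise, admit the claimed buyers in the order in which they were claimed.

As an example, let $B=0.2$, and let a member have three examined ties with costs $0.1,0.3,0.4$ and marks $0,0,0.7$. She is paid $0.2$ for the first tie, and that neighbour is admitted. The second tie is never used. She is paid $0.7$ for the third, and that neighbour waits until the bounty reaches $0.7$ or someone else claims her.

The test needs some explanation. When the diffusion grows quickly, invitations must be financed by sales to buyers who are still in the queue. Such a buyer might buy at a loss to keep the campaign alive until her own turn. The test ignores her own purchase, and it is stricter for later batches. As a result, whenever she passes, all earlier batches pass too, whatever she buys.

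Note that $B$ never decreases and never exceeds $1$. Admissions take place only when $g(B)>0$, so each sale adds an amount in $(0,1]$ to the balance. If $j$ declines to buy, at most one sale disappears and at most one new sale appears. Therefore
$$|C-C^{-j}|\le1. \tag{1}$$

We call the campaign without the test the *plan*. The real campaign follows the plan until a batch contains a disqualified buyer. The admissions and offers of the plan do not depend on any purchase. They depend on the ties and marks of a buyer only from her own round onward.

## 5 Properties of SDM

In this section, we prove that SDM is IR and IC and that it protects the seller's revenue. These properties need no assumption on the types. We then prove the main revenue guarantee.

**Theorem 4.** *SDM is IR. For every profile and all marks, the final balance satisfies $C\ge0$, and*
$$R\ \ge\ C+(K-a)w\ \ge\ (K-a)v_{K+1}\ \ge\ 0 .$$

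*Proof.* No buyer pays more than her bid for an item, and each invitation is rewarded with at least its reported cost. This gives IR.

The rewards of a round total at most $b\Delta$. If any are paid, some member $j$ has just passed the test, so $C\ge C^{-j}-1\ge b\Delta$ by (1). Hence $C$ never becomes negative.

If $w>0$, at least $K-a+1$ home buyers bid $w$ or more. Step 5 then sells $k=\min\{K-a,K-\sigma\}$ items for at least $w$ each. In all cases,
$$R\ge C+(\sigma+k)w\ge C+(K-a)w.$$
If $|r_s|>K$, at least $K-a+1$ of the $K+1$ highest bidders in $r_s$ are home buyers. So $w\ge v_{K+1}$. ∎

**Theorem 5.** *SDM is IC. For a buyer with at most $\Delta$ neighbours, truthful reporting is optimal for every realisation of the marks.*

*Proof.* Fix a buyer $i$ and the reports of the others. We consider three groups.

**Group (1): the sample.** The utility of $i$ is $0$ for every report.

**Group (2): home buyers.** Their ties are never used, and if $a=K$ they never win. Otherwise, let $w_i$ be the $(K-a)$-th highest of the other home bids, or $0$ if there is none. Let $k_i\le K-a$ be the number of items offered in step 5 when $w=w_i$.

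If the bid of $i$ is among the $K-a$ highest home bids, then $w=w_i$, and she takes part in a VCG auction of $k_i$ items. If it is not, she loses, as she would in that auction. So she faces a fixed VCG auction, in which truthful bidding is optimal.

**Group (3): all other buyers.** Fix the marks. The report of $i$ has no effect before her admission. It therefore does not affect whether she is admitted, her price, or whether an item is left for her. Truthful bidding gives her the best purchase decision.

Say that $i$ is *active* if she becomes a member of a batch without being disqualified. We claim that if she is active under one report, then she is active under any other.

Suppose she is active in round $k^*$ of the first run. The two runs coincide until her admission. We show by induction that the second run follows the plan up to the test of round $k^*$, and that $i$ passes all her tests. Suppose it has followed the plan up to the test of a round $k\le k^*$ after her admission. Then $C^{-i}$ is the same in both runs, so $i$ passes this test. By (1), every $j$ in the queue with $h_j<h_i$ has
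$$C^{-j}\ge C^{-i}-2\ge b\Delta+2h_j,$$
so $j$ passes as well.

Now let $k<k^*$, and let $j$ be a member of the batch of round $k$. At every test since the admission of $i$ we had $h_j<h_i$, so $j$ passed. Her earlier tests were the same as in the first run. She passed those too, because that run continued beyond round $k$. Thus round $k$ is executed in full, and the claim follows.

If $i$ is active, the bounty $B$ and her set of eligible buyers come from the plan. Neither these nor her being active depend on her report or on her own marks. If she has at most $\Delta$ neighbours, the truthful report accepts exactly the offers $\max\{B,\chi_e\}$ that cover her costs, which is optimal.

In general, a report selects at most $\Delta$ ties to eligible buyers, without reference to their marks. A selected tie of true cost $c$ yields at most $E[(\max\{B,\chi\}-c)^+]$ in expectation, with equality if $c$ is reported truthfully. This quantity is non-negative and non-increasing in $c$. So it is optimal to select the cheapest ties, as the truthful report does. ∎

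Next we show that SDM finds a good bounty and a good price.

**Theorem 6.** *Fix any network and any costs. Let the valuations be i.i.d. from any distribution on $[0,1]$, and let the buyers report truthfully. If $\beta$ is $(8\Delta/\varepsilon^3)$-redundant, then with probability at least $1-5\varepsilon$,*
$$R\ \ge\ K\,\Pi(\beta+14\varepsilon)-a .$$
*Consequently, $E[R]\ge K\,\Pi(\beta+19\varepsilon)-a$.*

We prepare the proof with two lemmas about the plan, both under the assumptions of the theorem. Write $\rho=8\Delta b^3$ and $\beta'=\beta+\varepsilon$. Redundancy implies $K\ge a\ge\rho$, so the plan starts by admitting at least $7\Delta b^3$ seeds.

Every admission has $\hat q(p(B))>11\varepsilon$, since $g(B)>0$. The last step of the plan starts with $\Phi<K$ and admits at most $\max\{a,b\Delta\}\le K$ buyers. Hence the total number $T$ of admitted buyers and the final forecast satisfy
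$$T\le bK/11+K\le bK,\qquad \Phi\le K+b\Delta. \tag{2}$$

**Lemma 7.** *Fix sample bids and home bids for which $g(\beta')>0$. With probability at least $1-\varepsilon$ over the marks, the plan ends with $\Phi\ge K$ and $B\le\beta'$.*

*Proof.* We have $\beta'<1$, and $g$ is positive on $[0,\beta']$. Say that the plan *stalls at $z$* if, between two steps, the following hold: $\Phi<K$, $B\le z$, the queue is empty, and no buyer who is not yet admitted has a standby key of at most $z$. It suffices to bound the probability of a stall at $\beta'$. Such a stall is preceded by, or coincides with, a stall at $\beta$.

Define $\chi^\circ_e=\chi_e$ if $c_e\le\chi_e\le\beta$, and $\chi^\circ_e=0$ otherwise. Marks play no role in the rule for claims. A mark below $c_e$ creates no standby entry, and a mark above $\beta$ creates only an entry with key above $\beta$. Therefore $\chi^\circ$ determines whether the plan stalls at $\beta$. It also determines the set $S$ of buyers admitted by then. Condition on a value of $\chi^\circ$ for which this stall occurs. The marks remain independent.

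Take the $\rho K$ chains of Definition 3. Discard those that start in the sample and those that end in $S$. By (2), at least $(\rho-b^3-b)K\ge\rho K/2$ chains remain. Each starts in $S$ and ends outside $S$. Call its last tie that leaves $S$ its *exit*. Let $m_e\le K$ be the number of remaining chains with exit $e$.

Let $e=(i,j)$ be an exit. Since the queue is empty, $i$ has been in a batch. At that time $j$ was eligible, because $j\notin S\cup r_s$. The tie $e$ is preferred, so it was examined. As $j$ was not claimed, $c_e$ exceeded the bounty of that round.

If $\chi^\circ_e>0$, then $j$ would have a key of at most $\beta$, which contradicts the stall. So every exit has $\chi^\circ_e=0$, and its mark lies in $(\beta,\beta']$ with conditional probability at least $\varepsilon^2/\Delta$. Let
$$X=\sum_{e\text{ an exit}}m_e\,\mathbf 1\{\chi_e\in(\beta,\beta']\}.$$
Its conditional mean $\mu$ is at least $(\varepsilon^2/\Delta)\rho K/2=4bK$, and its conditional variance is at most $K\mu$. By Chebyshev's inequality,
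$$\Pr[X\le bK]\le\frac{K\mu}{(3\mu/4)^2}\le\frac4{9b}<\varepsilon .$$

Suppose that the plan stalls at $\beta'$, and take a chain counted by $X$. Its exit $(i,j)$ gave $j$ a key of at most $\beta'$, so $j$ has been admitted. Any admitted buyer outside $S$ has been in a batch with bounty above $\beta$. Her successor on the chain, if any, was then either already admitted or claimed, or was claimed by her. All buyers after the exit lie outside $S$, so by induction the last buyer of the chain has been admitted.

These last buyers are distinct. Hence a stall at $\beta'$ implies $X\le T\le bK$. ∎

Number the admitted buyers $u=1,\dots,T$. Let $B_u$ be the bounty at the admission of buyer $u$, and write $p_u=p(B_u)$ and $\hat q_u=\hat q(p_u)$.

**Lemma 8.** *Fix sample bids and home bids for which $g(0)>0$ and $q-2\varepsilon\le\hat q\le q$. With probability at least $1-3\varepsilon$, nobody is disqualified and the final balance is at least $\sum_{u\le T}\hat q_u\,g(B_u)$.*

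*Proof.* We use Ville's inequality: a non-negative supermartingale that starts at $1$ ever reaches $e^b$ with probability at most $e^{-b}\le\varepsilon$. Throughout, $t\ge7\Delta b^3$, so $\varepsilon t\ge b\Delta+3$.

The plan chooses each examined tie before reading its mark. The marks it reads therefore form an i.i.d. sequence, which we extend indefinitely. Let $M_t$ count the non-zero marks among the first $\Delta t$. Since $(1+(e-1)\varepsilon/\Delta)^\Delta\le e^{2\varepsilon}$, the process $\exp(M_t-2\varepsilon t)$ is a supermartingale. Except with probability $\varepsilon$, for all these $t$,
$$M_t\le2\varepsilon t+b\le3\varepsilon t. \tag{3}$$

Now fix the marks as well. This fixes the admissions of the plan, and the admitted buyers' valuations are still i.i.d. Let $z_u$ indicate that buyer $u$ values an item at $p_u$ or more.

For independent $Y_u\in[0,1]$, Hoeffding's lemma shows that
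$$\exp\Big(\pm4\varepsilon\sum_{u\le t}(Y_u-E[Y_u])-2\varepsilon^2t\Big)$$
is a supermartingale for either sign. So, except with probability $\varepsilon$, the deviation in a given direction stays below $\varepsilon t/2+b^2/4\le\varepsilon t$. We apply this twice and use (2). Except with probability $2\varepsilon$, for all these $t\le T$,
$$\sum_{u\le t}(p_u-w)z_u\ge\sum_{u\le t}(p_u-w)\hat q_u-\varepsilon t,\qquad
\sum_{u\le t}z_u\le\sum_{u\le t}\hat q_u+3\varepsilon t\le K+4\varepsilon t. \tag{4}$$

Assume (3) and (4). Consider the balance of the plan at the start of a round, or at the end, when $t$ buyers have been admitted. By (4), at most $4\varepsilon t$ sales have been missed for lack of items, and each would have added at most $1$.

An invitation with mark $0$ is rewarded with the current bounty and leads to an admission at that bounty. Any other invitation is rewarded with at most $1$. At most $\Delta t$ ties have been examined, so by (3) the rewards total at most $\sum_{u\le t}B_u+3\varepsilon t$. Therefore
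$$C\ \ge\ \sum_{u\le t}\big((p_u-w)\hat q_u-B_u\big)-8\varepsilon t\ =\ \sum_{u\le t}\hat q_u\,g(B_u)+3\varepsilon t .$$

Every $g(B_u)$ is positive, and every $j$ in the queue has $h_j\le\varepsilon t+1$. By (1),
$$C^{-j}\ge3\varepsilon t-1\ge b\Delta+2h_j.$$
So all tests are passed, and the real campaign is the plan. The bound at $t=T$ completes the proof. ∎

*Proof of Theorem 6.* By the Dvoretzky–Kiefer–Wolfowitz inequality [20], the empirical distribution function of $n$ samples is uniformly within $\varepsilon$ of the true one, except with probability $2e^{-2n\varepsilon^2}$. For $n=b^3$, this probability is at most $\varepsilon$. Condition on home bids and on a sample with $q-2\varepsilon\le\hat q\le q$.

If $g(\beta')>0$, Lemmas 7 and 8 give $C\ge Kg(\beta')$, except with probability $4\varepsilon$. If $g(\beta')\le0$, the same inequality holds because $C\ge0$. Theorem 4 then gives
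$$R\ge K\big(g(\beta')+w\big)-a .$$

Take any $p$ with $p-(\beta+14\varepsilon)/q(p)>0$. Then $q(p)>\beta+14\varepsilon$, so $\hat q(p)>0$ and
$$g(\beta')+w\ \ge\ p-\frac{\beta+12\varepsilon}{q(p)-2\varepsilon}\ \ge\ p-\frac{\beta+14\varepsilon}{q(p)} .$$
Taking the supremum proves the first claim. If there is no such $p$, the claim follows from $R\ge0$.

Since $R\ge0$ always and $\Pi\le1$, the failure event lowers the bound on the expectation by at most $5\varepsilon K$. Finally, $\Pi(\beta+14\varepsilon)-5\varepsilon\ge\Pi(\beta+19\varepsilon)$. ∎

When costs are random, redundancy follows from a simpler condition. Consider a sequence of networks with $K\to\infty$. Call $\beta$ *viral* if the number of buyers reachable from $r_s$ along ties of cost at most $\beta$, divided by $K$, tends to infinity in probability.

**Corollary 9.** *Fix $\Delta$, a valuation distribution on $[0,1]$, and a cost distribution that gives positive probability to every open subinterval of $[0,1]$. Draw all valuations and costs independently. Consider any sequence of networks with $K\to\infty$, $|r_s|=o(K)$ and at most $\Delta$ neighbours per buyer. For every viral $\beta$ and every fixed $b$, SDM with $A=r_s$ satisfies*
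$$\liminf E[R]/K\ \ge\ \Pi(\beta+20/b).$$
*The right-hand side tends to $\Pi(\beta)$ as $b\to\infty$.*

*Proof.* Let $\rho=8\Delta b^3$ and $\beta'=\beta+1/b$. We may assume $\beta'\le1$, since otherwise the bound is negative. By Theorem 6, it suffices to show that $\beta'$ is $\rho$-redundant with probability tending to $1$. This also shows that eventually $a\ge\rho$, so SDM is defined.

Build a flow network with source $s$. Give capacity $K$ to the arc from $s$ to each seed, and to each tie of cost at most $\beta'$ that leads outside $r_s$. Join every buyer to a sink by an arc of capacity $1$. An integral flow of value $\rho K$ decomposes into the chains of Definition 3, together with cycles.

If $\beta'$ is not $\rho$-redundant, there is therefore a cut of capacity less than $\rho K$. Let $Z$ be the set of buyers on its source side. Then $|Z|<\rho K$, and fewer than $\rho$ arcs of capacity $K$ cross the cut.

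Let $D$ consist of the crossing ties, together with all ties of cost at most $\beta'$ owned by seeds outside $Z$. Then $|D|\le\Delta\rho$. Without $D$, ties of cost at most $\beta'$ reach only buyers in $Z\cup r_s$, and there are fewer than $2\rho K$ of these.

We can choose $D$ as a function of the set of ties of cost at most $\beta'$. Given that set, the ties of $D$ cost more than $\beta$ independently, each with probability at least $\gamma=\Pr[\beta<c\le\beta']>0$. Hence
$$\gamma^{\Delta\rho}\Pr[\beta'\text{ is not }\rho\text{-redundant}]\le\Pr[\text{fewer than }2\rho K\text{ buyers are reachable at }\beta].$$
The right-hand side tends to $0$. The last assertion holds because $\Pi$ is a supremum of continuous decreasing functions. ∎

## 6 Comparison with Other Mechanisms

Theorem 6 compares SDM with a single price and a single bounty. We first show that, on a standard random model, no mechanism does asymptotically better.

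Let the network consist of $a$ disjoint complete $d$-ary trees of depth at least $K$, rooted at the seller's neighbours, with $d\ge2$. All ties of buyer $i$ have the same cost $c_i$. The costs have a distribution $G$ on $[0,1]$ with a positive continuous density, and $\psi(c)=c+G(c)/G'(c)$ is increasing. Each valuation is $1$ with probability $q_0$ and $0$ otherwise. All the $c_i$ and $v_i$ are independent. Let $\beta_c=G^{-1}(1/d)$ be the percolation threshold, and assume $\beta_c<q_0$.

**Theorem 10.** *In this model, every IC and IR mechanism, even one that knows the network and the distributions, has*
$$E[R]\le K(1-\beta_c/q_0)+a\psi(\beta_c).$$
*If $a\to\infty$ and $a=o(K)$, then SDM with $A=r_s$, $\Delta=d$ and any fixed $b$ has*
$$\liminf E[R]/K\ge1-(\beta_c+20/b)/q_0.$$

*Proof.* Let $I_i$ indicate that $i$ is informed, and let $Y_i\le dI_i$ be the number of her invitations. The mechanism cannot read her report before informing her, so $I_i$ is independent of $(v_i,c_i)$. Put $n=\sum_iE[I_i]$. Then $\sum_iE[Y_i]\ge n-a$.

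By IC and IR, her expected utility at cost $c$ is at least the integral of her expected number of invitations over the costs in $[c,1]$. Integration by parts gives $E[c_iY_i+u_i]\ge E[\psi(c_i)Y_i]$.

Write $\psi_c=\psi(\beta_c)$. Since $\int_0^{\beta_c}\psi\,dG=\beta_cG(\beta_c)$, we have $E[(\psi_c-\psi(c_i))^+]=(\psi_c-\beta_c)/d$. Hence
$$E[\psi(c_i)Y_i]\ge\psi_cE[Y_i]-(\psi_c-\beta_c)E[I_i].$$
Summing over $i$, the costs and utilities total at least $\beta_cn-a\psi_c$ in expectation. The expected value of the allocation is at most $\min\{K,q_0n\}$. Therefore
$$E[R]\le\min\{K,q_0n\}-\beta_cn+a\psi_c\le K(1-\beta_c/q_0)+a\psi_c.$$

At the bounty $\beta_c+1/b$, the buyers reachable in each tree form a supercritical branching process. Independently, each tree contains $K$ reachable buyers with probability bounded away from $0$. So this bounty is $8db^3$-redundant with probability tending to $1$, and Theorem 6 gives the second claim. ∎

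In a Vickrey auction, one competitor is enough to set the price. One might similarly hope that a fixed number of disjoint invitation trees would be enough to set the bounty. Theorem 1 implies that it is not.

**Theorem 11.** *For every $\rho\ge1$, there is $\gamma>0$ such that the following holds for infinitely many $K$ and every $a$ with $\rho\le a\le K/4$. Let $|r_s|=a$, $A=r_s$ and $\Delta\ge2$. Every IC and IR mechanism with bounded loss has an instance with a $\rho$-redundant bounty $\beta$ on which*
$$E[R]<K(\Pi(\beta)-\gamma).$$
*In this instance, all valuations equal $1$ and every buyer has at most two neighbours.*

*Proof.* Here $\Pi(\beta)=1-\beta$. Put $\lambda=1/(200\rho^{\rho+3})$ and $\gamma=\lambda^{\rho+1}$. Let $\beta_0=0$, and let $\beta_m=\lambda^{\rho-m+1}$ for $1\le m\le\rho$. For an integer $h\ge1$, let $K=2\rho(2\rho h+1)\le6\rho^2h$.

We build $\rho$ disjoint branches. The seller's remaining neighbours have no ties. Each branch has three parts.

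- The *stem* is a path of $\rho h+1$ buyers that starts at a neighbour of the seller and has ties of cost $0$.
- Every stem buyer but the last has a *side tie* to a side buyer of her own. For each class $m\in\{1,\dots,\rho\}$ there are $h$ side ties, with costs drawn independently and uniformly from $[\beta_m/2,\beta_m]$.
- The *tail* is a path of $K$ buyers with ties of cost $0$.

A branch is *long* if its last stem buyer has a free tie to the start of the tail. It is *short* if the tail is unreachable. It is *$m$-open* if the only tie into the tail is a free tie to its start from a uniformly random side buyer of class $m$.

For a set $X$ of branches, let $W_X$ be the random instance in which the branches of $X$ are short and the others are long. Let $W'_X$ be the same instance with the branches of $X$ made $|X|$-open. In $W'_X$, the bounty $\beta_{|X|}$ is $\rho$-redundant. Suppose that the theorem fails. By IR, the revenue is at most the number of items sold minus the total cost. So the expected total cost in $W'_X$ is at most $K(\beta_{|X|}+\gamma)$.

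Let $f_X(k,m)$ be the probability that a uniformly random side tie of class $m$ in branch $k$ is used in $W_X$. Define $f'_X(k,m)$ in the same way for $W'_X$. Put
$$e_X=\sum_{k\in X}f_X(k,|X|).$$
The runs on $W_X$ and $W'_X$ coincide until a side tie that leads to a tail in $W'_X$ is used. These ties are chosen independently of the run on $W_X$. So the runs differ with probability at most $e_X$.

Now let $k\in X$, $m=|X|$ and $Y=X\setminus\{k\}$. The instances $W_X$ and $W_Y$ differ only in the report of the last stem buyer of branch $k$. She lies behind the stem tie of every buyer who owns a side tie in that branch. The side costs have continuous distributions, so Theorem 1 gives
$$f_X(k,m)=f_Y(k,m)\le e_Y+f'_Y(k,m).$$
The cost bound in $W'_Y$ gives
$$h\,f'_Y(k,m)\,\beta_m/2\le K(\beta_{m-1}+\gamma)\le2K\lambda\beta_m,$$
so $f'_Y(k,m)\le24\rho^2\lambda$.

Let $e_m=\max_{|X|=m}e_X$. Then $e_0=0$ and $e_m\le\rho(e_{m-1}+24\rho^2\lambda)$. Hence $e_\rho\le24\rho^{\rho+3}\lambda<1/8$.

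Thus, when all branches are $\rho$-open, no tail is reached with probability at least $7/8$. There are at most $3K/4$ buyers outside the tails. The expected revenue is therefore at most $25K/32$. This is less than $K(1-\beta_\rho-\gamma)$, a contradiction. ∎

## 7 Conclusions

We have given a mechanism that covers private diffusion costs on general networks, a problem left open by Zhao et al. [2]. Private costs rule out payment by results, but they do not force the seller to risk a deficit. SDM finances its invitations from sales and keeps all but an $a/K$ fraction of the VCG revenue without advertising. For i.i.d. valuations, it nearly matches the best posted price at every sufficiently redundant bounty.

Several questions remain. For fixed $\Delta\ge2$, a fixed valuation distribution and $a=o(K)$, the loss per item in Theorem 6 vanishes as the redundancy grows, and Theorem 11 shows that this growth is needed. The two rates are far apart, however. The upper bound adds $O((\Delta/\rho)^{1/3})$ to the bounty, while the lower bound on the loss is only $\rho^{-O(\rho^2)}$. We also assumed that costs are additive over ties and that the seller can observe invitations. A single post that reaches many neighbours, unobservable effort, and valuations that are correlated along ties are not covered by our results.
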